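# How large must an overfitted network be to generalize in adversarial training? – A dimension-free viewpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Liu, Cao and Suykens showed that adversarial training has global minima that memorize noisy labels and still generalize. They assume that the $\ell_\infty$ radius $\delta$ is below a third of the separation distance $q_X$ of the $n$ inputs, and in dimension $d$ their networks spend order $nd$ parameters on memorization. We ask what is needed when $d$ is unrestricted. For every fixed $\lambda\ge1$, we determine the worst-case answer under the condition $\delta<q_X/\lambda$, up to logarithmic factors. i) Zero adversarial training error takes $n^{1+1/\lfloor\lambda\rfloor}$ nonzero parameters. ii) Good standard generalization takes no more. iii) Good robust generalization takes $n^{1+1/\lfloor\lambda/2\rfloor}$ parameters, and no bound in terms of $n$ exists if $\lambda<2$. Below this size, there are distributions with a constant Bayes rule on which every overfitted network has robust error close to one. At $\lambda=3$ the two sizes are $n^{4/3}$ and $n^2$. The memorizing networks have constant depth, and the lower bounds hold at every depth.

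## 1 Introduction

Adversarial training [2] protects a network against small input perturbations by solving

$$
\min_f\ \frac1n\sum_{i=1}^n\ \max_{\|z-x_i\|_\infty\le\delta}\operatorname{loss}(f(z),y_i). \tag{1.1}
$$

Large networks can drive this objective to nearly zero. They often remain accurate on clean test points while performing poorly on perturbed ones, which is known as *robust overfitting* [3].

Shi, Liu, Cao and Suykens [1] proved that some global minima of (1.1) avoid this outcome. Let $q_X$ be half the smallest distance between two training inputs. Assuming $\delta<q_X/3$, they overwrite a good teacher network on a small cube around each input. This adds $O(n)$ parameters in fixed dimension, which they call linear over-parameterization.

Their condition on $\delta$, however, is motivated by high-dimensional data, and describing one cube takes order $d$ parameters. A smaller network has to memorize each label on a larger region, and these regions may come within reach of test points. This suggests the following question:

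> *How many parameters does an overfitted network need in order to generalize, if the bound may not depend on the dimension?*

We answer it for every condition $\delta<q_X/\lambda$. The table gives the worst-case number of parameters beyond those of the teacher, up to logarithmic factors. The precise setting is in Section 3.

| Requirement | $1\le\lambda<2$ | $2\le\lambda<3$ | $3\le\lambda<4$ | general $\lambda$ |
|---|---|---|---|---|
| zero adversarial training error | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{1+1/\lfloor\lambda\rfloor}$ |
| with standard generalization | $n^2$ | $n^{3/2}$ | $n^{4/3}$ | $n^{1+1/\lfloor\lambda\rfloor}$ |
| with robust generalization | unbounded | $n^2$ | $n^2$ | $n^{1+1/\lfloor\lambda/2\rfloor}$ |

Our contributions are the following.

- We construct global minima whose size does not depend on $d$, and show that the exponent is optimal for every $\lambda$. We also find the exact exponent when only oppositely labeled points are separated.
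- We show that these minima can keep the standard error of any teacher, and find the larger size needed to keep its robust error.
- We obtain a polynomial range of sizes in which robust overfitting is forced by capacity alone. For $\lambda=3$ and a suitable distribution, between sizes $n^{4/3}$ and $n^2$ some global minimum has nearly Bayes standard error, while every global minimum has robust error close to one.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 treat classification and regression, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Related Work

Li et al. [4] fit separated data robustly with $\widetilde O(nd)$ parameters, and proved a lower bound of order $\sqrt{nd}$ for Euclidean attacks. The width and size needed for this task were studied further in [5, 6, 7]. For $\ell_\infty$ attacks, Kim, Moon and Yun [7] show that width $\min\{n-1,d\}$ can be necessary when the radius exceeds half of its largest possible value. To our knowledge, the optimal size exponent at a general ratio of separation to $\ell_\infty$ radius was not known.

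Fitting label noise is known to hurt robustness when test points lie near mislabeled training points [8, 9], and the lower bounds of [1] are of this kind. They persist at every network size. In [4, 10], robust generalization is expensive because a robust target classifier is hard to represent. Our mechanism differs from both: most test points are far from the sample, the target is constant, and enlarging the network removes the problem.

Nearest neighbor search that reads few coordinates was introduced by Herold et al. [11] and studied for $\ell_\infty$ by White and Zhang [12]. Our lower bounds count the coordinates that must be read, and are close in spirit to that work and to Matoušek's use of sparse graphs against low-dimensional embeddings [13]. The exponent $1+1/m$ is that of graphs with few paths of length $m$ between any two vertices [14, 15].

Our main technical step is to attain this exponent with the entire network, and not only with the number of inputs it reads. We borrow the device of minimal heavy paths from extremal graph theory [16], and use boosting [17]. Overwriting a teacher network follows [1].

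## 3 Problem settings and common assumptions

**Learning framework.** The sample $D=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, is drawn i.i.d. from a distribution $\rho$ on $\mathcal X\times Y$ with input marginal $\rho_X$. Here $\mathcal X\subset[0,1]^d$, and our lower bounds use $\mathcal X=[0,1]^d$. We write $\|\cdot\|$ for the $\ell_\infty$ norm and $B_r(x)$ for the closed ball in $\mathcal X$. Put

$$
q_X=\tfrac12\min_{i\ne j}\|x_i-x_j\|,\qquad q_\pm=\tfrac12\min_{y_i\ne y_j}\|x_i-x_j\|.
$$

**Networks.** A network of depth $L$ is a function $c\cdot\sigma\circ\mathcal A_L\circ\cdots\circ\sigma\circ\mathcal A_1$, with affine maps $\mathcal A_j$ and the ReLU $\sigma$. Its *size* is its number of nonzero parameters.

We say that $f$ *robustly interpolates* $D$ if $f=y_i$ on every $B_\delta(x_i)$. Such a network is a global minimum of (1.1) for the hinge and squared losses. For labels $\pm1$, we say that $f$ *robustly fits* $D$ if $y_if>0$ on every $B_\delta(x_i)$. Every network with zero adversarial hinge loss does so.

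**Assumption 1 (separated sample).** For a fixed $\lambda\ge1$, the event $\mathsf{Sep}=\{\delta<q_X/\lambda\}$ holds. We write $\mathbb P_\lambda$ and $\mathbb E_\lambda$ for probability and expectation conditional on $\mathsf{Sep}$.

**Assumption 2 (no heavy neighborhoods).** We have $n\kappa\le1/4$, where

$$
\kappa=\sup_{x\in\operatorname{supp}\rho_X}\rho_X\big(B_{2\lambda\delta}(x)\big).
$$

**Remark 1.** Under Assumption 2, the probability of $\mathsf{Sep}$ is positive and at least $1-n^2\kappa$. If $\rho_X$ has density at most $J$, then $n\kappa\le Jn(4\lambda\delta)^d$. This has the form of the error term in [1], with a larger constant in the base.

Constants below may depend on $\lambda$, but never on $d$ or $\delta$.

## 4 Main Results for Classification

Let $Y=\{-1,1\}$. For $s\ge0$, define

$$
\mathcal R^s(f)=\rho\{(x,y):\ yf(z)\le0\text{ for some }z\in B_s(x)\}.
$$

Thus $\mathcal R=\mathcal R^0$ is the standard error and $\mathcal R^\delta$ is the robust error.

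Call $\rho$ *$\epsilon$-simple* if $n\kappa\le\epsilon$ and $\rho(y=1\mid x)=3/4$ for all $x$. For such a distribution, the constant classifier $1$ is optimal for both errors, with value $1/4$.

### 4.1 The size of adversarial training global minima

All our upper bounds come from the following replacement for the localized bumps of [1].

**Proposition 1.** *Let $k\ge1$ be an integer and $r\ge2\delta$. Let $x_1,\dots,x_n$ be colored so that points of different colors are more than $kr$ apart. Suppose that all colors are distinct, or that there are two colors and $k$ is odd. Then there is a network of depth $k+3$ and size at most $C_kn^{1+1/k}\log n$ whose last hidden layer computes functions $t_1,\dots,t_n$ with values in $[0,1]$, such that:*

*(a) $t_a=1$ on $B_\delta(x_a)$;*

*(b) if $a$ and $b$ have different colors and $t_a(z)t_b(z')>0$, then $\|z-z'\|>r-2\delta$.*

*The constant $C_k$ is polynomial in $k$.*

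**Theorem 1 (upper bound for fitting).** *Let $m\ge1$ be an integer. Suppose that $\delta<q_X/m$, or that $m$ is odd and $\delta<q_\pm/m$. Then $D$ is robustly interpolated by a network of depth at most $m+4$ and size at most $C_mn^{1+1/m}\log n$.*

*Proof.* Apply Proposition 1 with $k=m$ and $r=2\delta$. In the first case, use distinct colors. The $t_i$ are then positive on disjoint sets, and $\sum_iy_it_i$ is a robust interpolator. In the second case, color by label and clip this sum to $[-1,1]$. ∎

**Theorem 2 (lower bound for fitting).** *Fix $\lambda\ge1$, $\epsilon\in(0,1/4]$ and $0<\delta\le1/(2\lambda+4)$, and put $m=\lfloor\lambda\rfloor$. The following hold for all large $n$.*

*(i) There is an $\epsilon$-simple distribution for which, with $\mathbb P_\lambda$-probability $1-o(1)$, every network that robustly fits $D$ has size at least $c\,n^{1+1/m}/\log n$. If $m=3$, one can take $\kappa\le n^{-3}$.*

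*(ii) If $m$ is odd, the same lower bound holds for some data set with $q_\pm=(m+2)\delta$.*

**Remark 2.** 1) When only the classes are separated, the exact exponent is therefore $1+1/m$, where $m$ is the largest *odd* integer strictly below $q_\pm/\delta$.

2) Differently labeled training images of CIFAR-10 are at least about $0.212$ apart [19], which exceeds $6\delta$ for $\delta=8/255$. So $m=3$ applies to any binary split of its classes. We have not optimized $C_m$.

### 4.2 Generalization analysis of adversarial training global minima

We next ask that the interpolator keep the test performance of a teacher.

**Theorem 3 (upper bounds for generalization).** *Under Assumptions 1 and 2, let $\epsilon\in(0,1)$ and let $f_0$ be a network of size $W_0$ and depth $L_0$. Consider either of the cases*

$$
s=0,\ \ k=\lfloor\lambda\rfloor\qquad\text{or}\qquad s=\delta,\ \ k=\lfloor\lambda/2\rfloor\ge1. \tag{4.1}
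$$

*There is a randomized construction of a robust interpolator $\widehat f$, of depth $\max\{L_0,\lfloor\lambda\rfloor\}+O(1)$ and size*

$$
O\Big(W_0+L_0+(n/\epsilon)^{1+1/k}\log^3(n/\epsilon)\Big), \tag{4.2}
$$

*such that*

$$
\mathbb E_\lambda\,\mathcal R^s(\widehat f)\le\mathcal R^s(f_0)+4n\kappa+\epsilon .
$$

**Remark 3.** The construction uses $\rho$ only through additional unlabeled samples. With the teacher of [1], whose sign is the Bayes rule, it gives bounds on the excess errors.

The two exponents have a geometric explanation. For standard error, the memorized regions only need to be disjoint. For robust error we keep them $2\delta$ apart, which halves the usable separation. The next theorem shows that this loss is necessary.

**Theorem 4 (lower bound for robust generalization).** *Fix $\lambda\ge2$, $\epsilon\in(0,1/4]$ and $0<\delta\le1/(2\lambda+4)$, and put $k=\lfloor\lambda/2\rfloor$. For all large $n$ there is an $\epsilon$-simple distribution with the following property. With $\mathbb P_\lambda$-probability $1-o(1)$, every network $f$ that robustly fits $D$ and has size at most $c\,\epsilon\,n^{1+1/k}/\log n$ satisfies*

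$$
\mathcal R^\delta(f)\ge1-\epsilon .
$$

*For $1\le\lambda<2$, the same holds with any prescribed bound on the size. For $\lambda<4$, one can take $\kappa\le n^{-3}$.*

**Remark 4.** 1) At $\lambda=3$, both lower bounds hold for distributions under which $\delta<q_X/3$ has probability at least $1-1/n$. In the case considered in [1], the conditioning therefore plays no role.

2) Take the distribution of Theorem 4 with $\lambda=3$. Minimize the adversarial hinge loss over networks of a sufficiently large constant depth and size at most $n^a$, where $4/3<a<2$. Theorem 3 with $f_0=1$ gives a global minimum with expected standard error $1/4+o(1)$. Yet with high probability every global minimum has robust error at least $1-\epsilon$. For $a>2$, some global minimum has expected robust error $1/4+o(1)$.

## 5 Main Results on Regression Tasks

Let $Y\subset[-M,M]$ and

$$
\mathcal E^s(f)=\int\sup_{z\in B_s(x)}(f(z)-y)^2\,d\rho .
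$$

The same exponents govern the squared loss.

**Theorem 5.** *(i) If $\delta<q_X/m$, the conclusion of Theorem 1 holds for real labels. In the setting of Theorem 3, if $|f_0|\le M$, there is a robust interpolator of size (4.2) with*

$$
\mathbb E_\lambda\,\mathcal E^s(\widehat f)\le\mathcal E^s(f_0)+4M^2(4n\kappa+\epsilon).
$$

*(ii) For $M=1$, Theorem 2 applies to every robust interpolator. In the setting of Theorem 4, every robust interpolator within the stated size has $\mathcal E^\delta(f)\ge4(1-\epsilon)$, whereas the constant $1/2$ has $\mathcal E^\delta=3/4$.*

## 6 Conclusion

We determined the dimension-free size exponents of fitting, standard generalization and robust generalization for overfitted networks in adversarial training. The first two agree, and the third is strictly larger at every separation ratio.

Several questions remain. Our hard distributions have dimension much larger than $n$, and we do not determine the joint dependence on $n$ and $d$. Outside the cases with $\kappa\le n^{-3}$, the event $\mathsf{Sep}$ is rare for these distributions, so the exponents for large $\lambda$ might be smaller if it is required to be likely. Finally, as in [1], we do not show that gradient methods find the good minima.

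# Appendix

## A Proof of Main Results in Section 4

### A.1 Proof of Proposition 1

Let $\mathcal P$ be the set of ordered pairs of indices with different colors. For any indices $a,v$, choose a coordinate $j$ and a sign so that the function $\psi_{a,v}(z)=\pm(z_j-x_{v,j})$ satisfies $\psi_{a,v}(x_a)=\|x_a-x_v\|$.

A *detector* is a family $g=(g_b)_{b\le n}$ of nonnegative $1$-Lipschitz functions with $g_b(x_b)=0$. It *rejects* the pair $(a,b)$ if $g_b(x_a)>r$. It has *cost* at most $W$ if, for every $t\ge0$, some network of depth $k$ and size at most $W$ has $n$ linear outputs $F_b^t$ with

$$
F_b^t\ge(g_b-t)_+,\qquad F_b^t=0\ \text{ wherever }g_b\le t .
$$

The pointwise maximum of several detectors is a detector. Its cost is at most the sum of their costs, since we can add their outputs.

**Lemma 1.** *Put $\gamma=1/(200k^6)$. Let $w$ be a probability measure on $\mathcal P$ whose two marginals are equal. Then some detector of cost at most $C_kn^{1+1/k}$ rejects a set of pairs of $w$-measure at least $\gamma$.*

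The idea is to pass coordinate tests along random walks. If a point cannot inherit a test from its neighbor, then that pair is already rejected.

*Proof.* Let $\pi$ be the common marginal. Let $U_0,U_1,\dots$ be the stationary Markov chain on its support with kernel $Q(a,b)=w(a,b)/\pi_a$. Put

$$
w_j(a,b)=\mathbb P(U_0=a,\,U_j=b),\qquad\Delta=8k^2n^{1/k}.
$$

**Step 1: critical walks.** Call $(a,b)$ *$j$-heavy* if

$$
w_j(a,b)>\Delta^{-j}\min\{\pi_a,\pi_b\}.
$$

Summing $w_j$ over each row and each column shows that there are at most $2n\Delta^j$ such pairs. The probability that $(U_0,U_k)$ is not $k$-heavy is at most $n\Delta^{-k}\le1/2$.

Call a walk $(u_0,\dots,u_\ell)$ *critical* if $(u_0,u_\ell)$ is $\ell$-heavy and no $(u_s,u_t)$ with $0<t-s<\ell$ is $(t-s)$-heavy. If $(U_0,U_k)$ is $k$-heavy, then a shortest heavy subwalk is critical. There are at most $k^2$ subwalks. By stationarity, we can fix $1\le\ell\le k$ such that $U=(U_0,\dots,U_\ell)$ is critical with probability at least $1/(2k^2)$.

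Call a walk *long* if $\|x_{u_0}-x_{u_\ell}\|>\ell r$.

**Step 2: critical walks that are not long.** Suppose these have probability at least $1/(4k^2)$. We first claim that $\ell<k$.

Assume $\ell=k$. With two colors and $k$ odd, the endpoints have different colors, so every walk is long. With distinct colors, a walk that is not long must be closed. This is impossible for $\ell=1$. For $\ell\ge2$, the last step of a critical walk has transition probability at most $1/\Delta$. Closed critical walks therefore have probability at most $1/\Delta<1/(4k^2)$. This proves the claim.

For each $b$ in the support of $\pi$, draw $v(b)\sim Q^{\ell-1}(b,\cdot)$ and put $g_b=(\psi_{v(b),b})_+$. Put $g_b=0$ for the other $b$. The triple $(U_0,U_1,v(U_1))$ has the law of $(U_0,U_1,U_\ell)$.

If $\|x_{U_0}-x_{v(U_1)}\|\le\ell r$, then $v(U_1)$ has the color of $U_0$, which differs from that of $U_1$. Hence

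$$
g_{U_1}(x_{U_0})>kr-\ell r\ge r .
$$

Some outcome therefore rejects measure at least $1/(4k^2)$, at cost $O(kn)$, and the lemma holds in this case.

From now on we may assume that the set $\mathcal C$ of long critical walks has probability at least $1/(4k^2)$. We discard walks of probability zero.

**Step 3: random detectors.** For a walk $u$, write $e_j(u)=(u_j,u_{j+1})$ for $0\le j<\ell$, and $e_\ell(u)=(u_0,u_\ell)$. Form sets of pairs $S_1,\dots,S_\ell$ by independent choices:

- for $j<\ell$, put each pair $e$ with $w(e)>0$ into $S_j$ with probability $p_j(e)=\min\{1,k\Delta Q(e)\}$;
- put each $\ell$-heavy pair $e$ into $S_\ell$ with probability $p_\ell(e)=\Delta^{1-\ell}$.

Then $\mathbb E\sum_j|S_j|\le2k^2n\Delta$. By downward induction on $j$, with empty maxima equal to zero, define

$$
\begin{aligned}
g^\ell_v&=\max_{a:\,(a,v)\in S_\ell}(\psi_{a,v})_+,\\
A_j&=\{(a,b):\ g^{j+1}_b(x_a)>r\}&&(0\le j<\ell),\\
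g^j_a&=\max_{b:\,(a,b)\in S_j\setminus A_j}(g^{j+1}_b-r)_+&&(1\le j<\ell).
\end{aligned}
$$

Each $g^j$ is a detector, since removing $A_j$ ensures $g^j_a(x_a)=0$. To realize $g^j$ at threshold $t$, use the first-layer units $\sigma(\psi_{a,v}-(\ell-j)r-t)$, replace each maximum by a sum, and pad with identity layers. Its cost is thus at most $3\sum_i|S_i|+kn$.

The set $A_j$ is rejected by $g^{j+1}$, and depends only on $S_{j+1},\dots,S_\ell$. For $u\in\mathcal C$ and $0\le i<\ell$, put

$$
Z_i(u)=\prod_{j=i+1}^{\ell}\frac{\mathbf 1\{e_j(u)\in S_j\}}{p_j(e_j(u))}.
$$

If $Z_0(u)>0$, then $e_i(u)\in A_i$ for some $i<\ell$. Indeed, if this fails for all $i\ge1$, then $g^1_{u_1}\ge\psi_{u_0,u_\ell}-(\ell-1)r$. As $u$ is long, it follows that $e_0(u)\in A_0$.

For $w(e)>0$, define

$$
Y_i(e)=\sum_{u\in\mathcal C}\mathbb P\big(U=u\mid e_i(U)=e\big)Z_i(u).
$$

We have $\mathbb EZ_0(u)=1$. Using the preceding observation, and averaging out $S_1,\dots,S_i$ in the $i$-th term, we get

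$$
\frac1{4k^2}\le\sum_{i<\ell}\mathbb E\sum_{u\in\mathcal C}\mathbb P(U=u)Z_0(u)\mathbf 1\{e_i(u)\in A_i\}
=\sum_{i<\ell}\mathbb E\sum_{e\in A_i}w(e)Y_i(e). \tag{A.1}
$$

**Step 4: a second moment bound.** We show that $\mathbb EY_i(e)^2\le6$. For $u,u'\in\mathcal C$, independence gives

$$
\mathbb E\,Z_i(u)Z_i(u')=\sum_{I\subset\{i+1,\dots,\ell\}}\ \prod_{j\in I}\Big(\frac1{p_j(e_j(u))}-1\Big)\mathbf 1\{e_j(u')=e_j(u)\}.
$$

The factor in parentheses is at most $1/(k\Delta Q(e_j(u)))$ for $j<\ell$, and at most $\Delta^{\ell-1}$ for $j=\ell$.

Fix $u\in\mathcal C$ with $e_i(u)=e$. Fix $I$, put $I'=I\setminus\{\ell\}$, and let

$$
P_I=\mathbb P\big(e_j(U)=e_j(u)\text{ for all }j\in I\ \big|\ e_i(U)=e\big).
$$

If $\ell\notin I$, the Markov property gives $P_I\le\prod_{j\in I'}Q(e_j(u))$.

If $\ell\in I$, both endpoints of the walk are prescribed. The steps outside $I'\cup\{i\}$ form maximal time intervals $[s,t]$ whose endpoints are all prescribed. These intervals have total length $\ell-1-|I'|$. In the Markov factorization of $P_I$, the interval $[0,i]$, if present, contributes $w_i(u_0,u_i)/\pi_{u_i}$. Every other interval contributes $w_{t-s}(u_s,u_t)/\pi_{u_s}$. Since $u$ is critical and $t-s<\ell$, each contribution is at most $\Delta^{-(t-s)}$. Therefore

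$$
P_I\le\Delta^{-(\ell-1-|I'|)}\prod_{j\in I'}Q(e_j(u)).
$$

In both cases,

$$
P_I\prod_{j\in I}\Big(\frac1{p_j(e_j(u))}-1\Big)\le k^{-|I'|}.
$$

Summing over $I$ and averaging over $u$ gives $\mathbb EY_i(e)^2\le2(1+1/k)^k\le6$.

By the Cauchy–Schwarz inequality, (A.1) now yields

$$
\frac1{4k^2}\le\sum_{i<\ell}\sqrt{6\,\mathbb Ew(A_i)}.
$$

So $\mathbb Ew(A_i)\ge2\gamma$ for some $i$. By Markov's inequality, $\sum_j|S_j|>2k^2n\Delta/\gamma$ has probability at most $\gamma$. Some outcome outside this event has $w(A_i)\ge\gamma$, and its detector $g^{i+1}$ proves the lemma. ∎

Unequal marginals will be handled by giving some points priority over others.

**Lemma 2.** *There are an ordering of the indices and a detector of cost at most $C_kn^{1+1/k}\log n$ that rejects every $(a,b)\in\mathcal P$ in which $b$ precedes $a$.*

*Proof.* Put $\beta=\gamma/3$. We claim that every probability measure $w$ on $\mathcal P$ admits a function $h$ with $\mathbb E_wh\ge\beta$ of one of two types:

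- $h(a,b)=\mathbf 1_V(a)-\mathbf 1_V(b)$ for a set of indices $V$;
- $h$ is the indicator of rejection by a detector of the cost given in Lemma 1.

Let $\nu$ be the first marginal of $w$ minus the second. Put $V=\{a:\nu_a>0\}$ and $\xi=\nu(V)$. If $\xi\ge\beta$, the first type works.

Otherwise, add mass $(-\nu_a)_+(\nu_b)_+/\xi$ to each pair $(a,b)$, adding nothing if $\xi=0$. If $a$ and $b$ have the same color, put this mass on both $(a,c)$ and $(c,b)$ instead, where $c$ has the other color. The resulting measure on $\mathcal P$ has equal marginals, and the added mass is at most $2\xi$. Lemma 1, applied after normalization, gives a detector rejecting $w$-measure at least $\gamma-2\xi\ge\beta$. This proves the claim.

Start with $H=0$. Repeatedly apply the claim to $w\propto e^{-\beta H/2}$ and add the resulting $h$ to $H$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, each round multiplies $\sum_{\mathcal P}e^{-\beta H/2}$ by at most $1-\beta^2/4$. After $\lceil8\beta^{-2}\log n\rceil$ rounds this sum is below one, so $H>0$ on $\mathcal P$.

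For suitable numbers $\theta_a$, the value $H(a,b)$ equals $\theta_a-\theta_b$ plus the number of chosen detectors that reject $(a,b)$. Order the indices by nonincreasing $\theta$, and take the maximum of the chosen detectors. If $b$ precedes $a$, then $\theta_a-\theta_b\le0$, so $(a,b)$ is rejected. ∎

*Proof of Proposition 1.* Take the ordering and detector of Lemma 2. Choose $\tau>0$ such that $g_b(x_a)\ge r+2\tau$ for all rejected pairs, and put

$$
s_b=\sigma\big(1-F_b^{\delta}/\tau\big),\qquad\bar s_b=\sigma\big(1-F_b^{r-\delta+\tau}/\tau\big),
$$

$$
t_a=\sigma\Big(s_a-\sum_{b\text{ precedes }a,\ (a,b)\in\mathcal P}\bar s_b\Big).
$$

On $B_\delta(x_a)$ we have $g_a\le\delta$, so $s_a=1$. Every $b$ in the sum has $g_b\ge r-\delta+2\tau$ there, so $\bar s_b=0$. This proves (a).

For (b), assume by symmetry that $a$ precedes $b$. From $t_a(z)>0$ we get $g_a(z)<\delta+\tau$. From $t_b(z')>0$ we get $\bar s_a(z')<1$, so $g_a(z')>r-\delta+\tau$. As $g_a$ is $1$-Lipschitz, $\|z-z'\|>r-2\delta$.

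The units $s_b$ and $\bar s_b$ lie in layer $k+1$. Each sum defining $t_a$ runs over a prefix of the ordering, or of its restriction to one color. It is therefore a sum of $O(\log n)$ dyadic block sums. Layer $k+2$ computes all block sums and copies the $s_a$, and layer $k+3$ computes the $t_a$. These layers use $O(n\log n)$ parameters. All constants above are polynomial in $k$. ∎

### A.2 Proof of Theorem 2

Let $G$ be a graph, and let $\phi_1,\dots,\phi_d$ map its vertices to $[0,K]$, where $2\delta K\le1$. We place the vertex $v$ at

$$
x_v=2\delta\big(\phi_1(v),\dots,\phi_d(v)\big)\in[0,1]^d .
$$

A coordinate $j$ *cuts* an edge if the values of $\phi_j$ at its endpoints differ by more than one. A network *reads* the coordinates that have a nonzero weight in its first layer. Their number is at most its size.

**Lemma 3.** *If no coordinate read by $f$ cuts the edge $uv$, then $f(z)=f(z')$ for some $z\in B_\delta(x_u)$ and $z'\in B_\delta(x_v)$.*

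*Proof.* In every coordinate that $f$ reads, move both points to their midpoint. ∎

**Lemma 4.** *Fix an integer $K\ge2$ and $\mu>0$. Let $G$ have independent edges. Consider at most $n^6$ pairs of distinct vertices, each joined in expectation by at most $\mu$ paths of length less than $K$. With probability $1-o(1)$, each pair $u,v$ has a function $\phi_{uv}$ into $[0,K]$ that satisfies $\phi_{uv}(u)=0$ and $\phi_{uv}(v)=K$ and cuts at most $K\log n$ edges.*

*Proof.* Put $t=\lceil\log n\rceil$. Edge-disjoint paths appear independently. As in [18], a given pair is therefore joined by $t$ edge-disjoint paths of length less than $K$ with probability at most $\mu^t/t!=o(n^{-6})$.

If this does not happen, take a maximal edge-disjoint family of such paths and delete its edges. At most $K\log n$ edges are deleted, and $u,v$ are then at distance at least $K$. Let $\phi_{uv}$ be the distance from $u$ in the remaining graph, truncated at $K$. It cuts only deleted edges. ∎

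*Proof of Theorem 2.* (i) Put $K=m+1>\lambda$. Take a random graph on $N=\lceil n/\epsilon\rceil$ vertices with edge probability $p=n^{1/m-1}$. For $j\le m$, two vertices are joined in expectation by at most $N^{j-1}p^j=O(1)$ paths of length $j$.

Use the functions of Lemma 4, for all pairs, as coordinates. Distinct vertices are then $2K\delta$ apart. Let $\rho_X$ be uniform on the vertices, with independent labels equal to $1$ with probability $3/4$. Then $\kappa=1/N$, and $\mathsf{Sep}$ says that the sampled vertices are distinct. The law of the sample, as a list of labeled vertices, does not depend on $G$.

With probability $1-o(1)$ over the graph and the sample, at least $pn^2/10$ edges join oppositely labeled sample vertices. By Lemma 3, a network that robustly fits $D$ reads a coordinate cutting each of them. Its size is thus at least $pn^2/(10K\log n)$. By averaging, we can fix a graph for which this holds with $\mathbb P_\lambda$-probability $1-o(1)$.

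For $m=3$, we may instead take $N=n^3$, keep $p=n^{-2/3}$, and use the coordinates

$$
\phi_{uv}(u)=0,\qquad\phi_{uv}(v)=4,\qquad\phi_{uv}(a)=2+\mathbf 1\{a\sim v\}-\mathbf 1\{a\sim u\}\quad(a\ne u,v).
$$

An edge between sample vertices that is cut by $\phi_{uv}$ is of one of three kinds: it is $uv$; it joins $u$ or $v$ to a common neighbor; or it avoids $u,v$ and joins a neighbor of $u$ to a neighbor of $v$.

Fix the sample. With probability $1-o(1)$, every vertex has at most $2n^{1/3}$ sampled neighbors. The number of sampled common neighbors of $u,v$ is binomial with mean at most $1$. Given the edges at $u$ and $v$, subject to the degree bound, the number of edges of the third kind is dominated by a binomial variable of mean at most $4$. Each of these two counts exceeds $\log n$ with probability $o(n^{-6})$. So with probability $1-o(1)$, every coordinate cuts at most $4\log n$ edges within the sample, and we conclude as before.

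(ii) Take a random bipartite graph with sides of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, labeled by side, and with $p=n^{1/m-1}$. Paths between opposite sides have odd length. Since $m$ is odd, Lemma 4 applies to these pairs with $K=m+2$. This gives $q_\pm=(m+2)\delta$, and the same counting argument proves the bound. ∎

### A.3 Proof of Theorem 3

We build regions around the training points and many auxiliary points in a symmetric way. The training points then receive only a small share of the mass.

Put $r=2\delta+2s$, so that $kr\le2\lambda\delta$ in both cases of (4.1). Draw auxiliary points $x_{n+1},\dots,x_{n+N}$ independently from $\rho_X$, where

$$
N=\lceil C(n/\epsilon)\log(n/\epsilon)\rceil\ge n .
$$

Call two points *neighbors* if they are at most $2\lambda\delta$ apart. Give all $n+N$ points independent uniform tags and sort them by tag. Greedily divide them into $\chi$ groups, none containing two neighbors. Then $\chi$ is at most one plus the maximum number of neighbors of a point.

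Apply Proposition 1 with distinct colors to each group, taking $t_i=1$ for a group consisting of one point. Make all choices as fixed measurable functions of the sorted list. This is possible because there are finitely many combinatorial choices, and $\tau$ can be taken as a minimum of finitely many margins. The total size is $O(N^{1+1/k}\log N)$. Put

$$
V_i=\{x:\ t_i>0\text{ somewhere in }B_s(x)\},\qquad\mu_i=\rho_X(V_i).
$$

By property (b), the $V_i$ in one group are disjoint. Hence $\sum_i\mu_i\le\chi$.

**The number of groups.** Under $\mathbb P_\lambda$, given the other training inputs, a training input has law $\rho_X$ conditioned on a set of mass at least $3/4$. It is therefore a neighbor of a given auxiliary point with conditional probability at most $4\kappa/3$. No two training inputs are neighbors. So the number $\deg_i$ of neighbors of any point satisfies

$$
\mathbb E_\lambda2^{\deg_i}\le(1+4\kappa/3)^n(1+\kappa)^N\le e^{1/3+N\kappa}.
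$$

Summing over the at most $2N$ points and applying Jensen's inequality gives

$$
\mathbb E_\lambda\chi\le2N\kappa+\log_2(6N).
$$

**The mass of the training regions.** For $j>n$, let $I_j$ be the indicator that $x_j$ is not a neighbor of any of $x_2,\dots,x_n$. The event $\mathsf{Sep}\cap\{I_j=1\}$ is invariant under exchanging the tagged points $1$ and $j$. This exchange swaps $\mu_1$ and $\mu_j$, so $\mathbb E_\lambda\mu_1I_j=\mathbb E_\lambda\mu_jI_j$. Consequently,

$$
\mathbb E_\lambda\Big[\mu_1\sum_{j>n}I_j\Big]\le\mathbb E_\lambda\chi .
$$

Given the training inputs, the $I_j$ are independent with mean at least $3/4$. By Hoeffding's inequality, their sum is below $N/2$ with probability at most $e^{-N/8}$. By symmetry among the training inputs, and for $C$ large enough,

$$
\mathbb E_\lambda\sum_{i\le n}\mu_i\le\frac{2n}{N}\,\mathbb E_\lambda\chi+ne^{-N/8}\le4n\kappa+\epsilon . \tag{A.2}
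$$

**The network.** Let $h$ be the interpolator of Theorem 1 with $m=\lfloor\lambda\rfloor\ge k$. Put $T=\sum_{i\le n}t_i$ and $B=\sup_{[0,1]^d}|h-f_0|$, and define

$$
\widehat f=h+\sigma(f_0-h-BT)-\sigma(h-f_0-BT).
$$

This function always lies between $h$ and $f_0$. On the training balls $T\ge1$, so $\widehat f=h$ there, and $\widehat f$ is a robust interpolator. Where $T=0$, we have $\widehat f=f_0$. Hence $\widehat f=f_0$ on all of $B_s(x)$ whenever $x\notin\bigcup_{i\le n}V_i$, and (A.2) gives the error bound.

Equalizing the depths of the subnetworks requires carrying only a constant number of scalars through identity layers. This gives the stated depth and the size (4.2). ∎

### A.4 Proof of Theorem 4

Let $\lambda\ge2$. Put $K=2k+2>\lambda$ and $\beta=\epsilon/4$, and fix $\omega$ with $2e^{-\omega\beta/10}\le\beta/2$.

**The distribution.** Take a random bipartite graph $G$ with $N=\lceil n/\epsilon\rceil$ *centers*, $\Lambda=\lceil n^{1+1/k}\rceil$ *connectors*, and edge probability $p=\omega/n$. For $j\le k$, two centers are joined in expectation by at most

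$$
\Lambda^jN^{j-1}p^{2j}=O(n^{j/k-1})=O(1)
$$

paths of length $2j$, and by no paths of odd length. Lemma 4 gives a coordinate for every pair of centers. If $k=1$, the expectation does not involve $N$, and we take $N=n^3$ instead.

Replace each connector by $n^3$ copies with the same neighbors and the same coordinates. Give each copy a new *private* coordinate, equal to $K$ at that copy and $0$ elsewhere. Any two of the resulting points are $2K\delta$ apart.

Spread mass $\beta$ uniformly over the centers and mass $1-\beta$ uniformly over the copies. Let the label be $1$ with probability $3/4$, independently of the input. This distribution is $\epsilon$-simple, with $\kappa\le n^{-3}$ if $k=1$. Again $\mathsf{Sep}$ says that the sampled vertices are distinct, and their law does not depend on $G$.

**The sample.** Under $\mathbb P_\lambda$, given the other examples, a training input is a center with probability at least $\beta(1-n/N)\ge\beta/2$. So with probability $1-o(1)$, each label occurs on at least $\beta n/10$ sampled centers.

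Call a connector *exposed* if it is adjacent to sampled centers of both labels. Given such a sample, the connectors independently fail to be exposed with probability at most $2e^{-\omega\beta/10}\le\beta/2$. Hence, with probability $1-o(1)$, all but $\beta\Lambda$ connectors are exposed. By averaging, fix a graph that satisfies Lemma 4 and for which this holds with $\mathbb P_\lambda$-probability $1-o(1)$.

**The robust error.** Suppose that $f$ robustly fits $D$ and has size $W\le\beta\Lambda/(K\log n)$. The pair coordinates that it reads cut at most $\beta\Lambda$ edges of $G$, and so affect at most $\beta\Lambda$ connectors. The private coordinates that it reads affect at most $W$ copies, a fraction below $\beta$.

Remove the centers, the affected copies, and all copies of affected or unexposed connectors. The remaining points have mass at least $1-4\beta=1-\epsilon$. Each remaining point $x$ is joined to training points of both labels by edges that no coordinate read by $f$ cuts. By Lemma 3, $f$ takes both signs on $B_\delta(x)$. Thus $x$ is a robust error whatever its label, and $\mathcal R^\delta(f)\ge1-\epsilon$.

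**The case $\lambda<2$.** Take $K=2$, $N=n^3$ centers, and a single connector adjacent to all of them. For centers $u,v$, use the coordinate equal to $0$ at $u$, to $2$ at $v$, and to $1$ elsewhere. It cuts no edge. Given any size bound $W$, use at least $\max\{n^3,W/\beta\}$ copies of the connector and repeat the argument. ∎

## B Proof of Main Results in Section 5

*Proof of Theorem 5.* (i) With distinct colors, the functions $t_i$ of Proposition 1 are positive on disjoint sets. So $h=\sum_iy_it_i$ robustly interpolates arbitrary real labels, and $|h|\le M$. The network $\widehat f$ of Section A.3 lies between $h$ and $f_0$, so its squared loss is at most $4M^2$. It agrees with $f_0$ on $B_s(x)$ unless $x\in\bigcup_{i\le n}V_i$. The bound follows from (A.2).

(ii) A robust interpolator of labels $\pm1$ robustly fits them, so Theorem 2 applies. In Section A.4, Lemma 3 shows that it takes both values $1$ and $-1$ on $B_\delta(x)$, for a set of $x$ of mass at least $1-\epsilon$. Its adversarial squared loss is at least $4$ at these points. The constant $1/2$ has adversarial risk equal to the label variance, which is $3/4$. ∎
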